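\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ci}{c_{\mathrm{Inf}}}
\newcommand{\Ro}{\mathcal R_0}

\title{Optimal incentives to mitigate epidemics need not exist:\\
Risk aversion and pulsed lockdowns in a Stackelberg mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Stackelberg mean field game of Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere in its SIR version without reinfection. They describe an optimal contract for risk-neutral agents. We show that existence can fail under arbitrarily slight risk aversion. Take any utility that is unbounded below and has a strictly convex $C^2$ inverse. In an explicit range of the other parameters, no optimal contract exists once the transmission rate and the regulator's costs of altering its guidelines are large. Nearly optimal contracts must then pulse: a contract with $n$ phases loses at least a constant times $n^{-2}$. The exponent is the best possible for a bound uniform in the large parameters. With frozen guidelines, no private cost of sickness, and a specially chosen terminal cost and reservation value, we also prove nonexistence for every basic reproduction number above one. There the utility is exponential with large risk aversion, or piecewise linear with a large kink. In the piecewise linear case the value is explicit and the loss is exactly of order $n^{-2}$.
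\end{abstract}

\noindent{\small\textbf{Keywords.} SIR epidemics, Stackelberg mean field game, moral hazard, chattering.}

\noindent{\small\textbf{AMS subject classifications.} 92D30, 49N80, 49J15, 91B41.}

\section{Introduction}

A regulator cannot observe how carefully people avoid contacts, but it may observe who falls ill. It can therefore encourage distancing through payments that depend on health histories. Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{ACDL} model this as a Stackelberg game between a principal and a mean field of agents. Their framework and their algorithm allow a general utility $U$ for the payment. Their semi-explicit optimal contract \cite[Prop.~4.1]{ACDL} and their experiments take $U(\xi)=\xi$.

A payment that depends on infection is a gamble, so it is natural to ask how much of this solution survives risk aversion. We show that even the existence of an optimum is lost. The regulator can come to prefer rapid alternation between full lockdown and normal life to moderate distancing, although all running costs are convex.

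\subsection{The price of moderate distancing}

The following informal computation explains the mechanism. A susceptible agent picks a contact factor $\alpha\in[0,1]$, pays $k(1-\alpha)^2$ per unit of time, and is infected at rate $\alpha h$. If infection costs the agent $z$ units of utility, an interior choice satisfies $hz=2k(1-\alpha)$. Penalties are thus incurred at the rate
\[
\alpha hz=2k\alpha(1-\alpha).
\]
This vanishes at $\alpha=1$, where no penalty is needed, and at $\alpha=0$, where the penalty is never triggered.

For risk-neutral agents a fine is a pure transfer. For risk-averse agents, its revenue does not cover the compensation they demand for being exposed to it. If a fraction $p$ is wasted in this way, the regulator's real cost is
\[
k(1-\alpha)^2+2pk\alpha(1-\alpha),
\]
which is concave when $p>1/2$. It is then cheaper to alternate between $0$ and $1$ with mean $\alpha$, at cost $k(1-\alpha)$. When the desired epidemic curve calls for an intermediate $\alpha$, faster alternation is better, and no contract is best.

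In the actual game $p$ is endogenous, incentives at different dates interact, and the regulator also moves its guidelines. The proofs have to deal with these features.

\subsection{Related literature}

\subsubsection{Stackelberg MFG and epidemics}
Contracts for a mean field of agents are studied in \cite{EMP}, and for finite state spaces in \cite{CW}. The semi-explicit solutions of \cite{CW,ACDL} use risk neutrality in the terminal payment to reach a deterministic planning problem. In \cite{HMPW} a risk-averse population acts as a single agent, and the regulator's problem is solved numerically. A Stackelberg epidemic game with a budget constraint is considered in \cite{LD}.

\subsubsection{Existence of optimal contracts}
Mirrlees \cite{Mirrlees} showed that an optimum can fail to exist because ever larger and rarer penalties approach the first best. Our obstruction is different: the minimizing sequence of Theorem~\ref{thm:kink} has uniformly bounded payments. That moral hazard creates nonconvexities which reward randomization is known in static models \cite{AS,KRS}, and this is the closest earlier idea. In continuous time, Kr\v sek and Possama\"i \cite{KP} prove existence with measure-valued controls. Djete \cite{Djete} proves existence for diffusive Stackelberg mean field games under convexity conditions. Our results show that an existence theorem covering the contact factor model needs some such relaxation or additional hypothesis.

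\subsubsection{Chattering and periodic lockdowns}
Nonexistence through oscillation is classical in optimal control \cite{Young}, and second-order approximation of measurable controls is studied in \cite{Veliov}. Fast periodic lockdowns have been proposed on epidemiological grounds \cite{Bin}. Here they arise from the cost of incentives.

\subsection{Contributions and paper structure}

Our first result, Theorem~\ref{thm:main}, concerns the model of \cite[Sec.~4.2]{ACDL} with all of the regulator's instruments. For every utility in the class of Hypothesis~\ref{hyp:main}, it gives parameters for which no optimal contract exists, together with a lower bound of order $n^{-2}$ on the loss from using $n$ phases. It requires a large transmission rate and large guideline weights. Our second result is a family of examples with frozen guidelines and any $\Ro>1$ (Theorems~\ref{thm:kink} and~\ref{thm:cara}). For piecewise linear utility we compute the value and prove a matching upper bound. We are not aware of earlier nonexistence results or switching bounds for this contracting problem.

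Section~\ref{sec:model} presents the model and the main theorem. Section~\ref{sec:num} draws a consequence for neural network approximations, and Section~\ref{sec:ex} contains the examples. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Agents move through the states $S\to I\to R$ during $[0,T]$ and choose contact factors in $[0,1]$ as predictable functions of their own history. The initial law is $(1-I_0,I_0,0)$ with $0<I_0<1$. A susceptible agent playing $\alpha$ is infected at rate $\beta\alpha\int a\,\rho_t(da,I)$, where $\rho_t$ is the action-state distribution of the population. Recovery occurs at rate $\gamma>0$, and $\Ro=\beta/\gamma$. We write $S_t,I_t,R_t$ for the three proportions and $\|\cdot\|$ for the $L^2$ norm in time.

The regulator announces guidelines $\boldsymbol\lambda\in L^2([0,T];\mathbb R_+^3)$ and a payment $\xi$, which is a function of the agent's state path. With $k=c_\lambda/2>0$, an agent minimizes the expectation of
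\[
\int_0^T\Big[k(\lambda^{(S)}_t-\alpha_t)^2\one_S+\big(\tfrac12(\lambda^{(I)}_t-\alpha_t)^2+c_I\big)\one_I+\tfrac12(\lambda^{(R)}_t-\alpha_t)^2\one_R\Big]dt-U(\xi).
\]
Here $U$ is an increasing concave bijection from an interval onto $(-\infty,\bar u)$, with $\bar u\le\infty$, and $\Phi=U^{-1}$. We require $U(\xi)$ to be square integrable when both transitions have rate one. The regulator pays
\[
J=\int_0^T\big(\ci I_t^2+f_0\big)dt+c_TI_T+\E[\xi],\qquad
f_0=\sum_{i\in\{S,I,R\}}\frac{b_i}2\big(\lambda_t^{(i)}-\bar\lambda^{(i)}\big)^2,
\]
where $\ci>0$, $b_i\ge0$, $\bar\lambda^{(S)}=1$, $\bar\lambda^{(I)}=\bar\ell\in(0,1]$ and $\bar\lambda^{(R)}\in[0,1]$. The game of \cite[Sec.~4.2]{ACDL} without reinfection has $c_T=0$ and $U(\xi)=\xi$.

A \emph{contract} is a pair $(\boldsymbol\lambda,\xi)$ together with a mean field Nash equilibrium in which the agent's expected cost is at most $\kappa$. We set $V=\inf J$ over all contracts. The regulator thus selects the equilibrium, as in \cite{CW} and in the control problem \cite[(2.12)]{ACDL}. The definition of admissibility in \cite{ACDL} also asks for a unique equilibrium. Our lower bounds on $J-V$ apply to such contracts in particular, and in Theorem~\ref{thm:kink} the two infima coincide.

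\subsection{Reduction to simple contracts}

Let $\tau\in[0,T]\cup\{\infty\}$ be the infection time. A contract is \emph{simple} if $\lambda^{(R)}=\bar\lambda^{(R)}$, $\ell:=\lambda^{(I)}\le1$, and $Y:=U(\xi)=y_\tau$ for a deterministic function $y$. We write $\lambda=\lambda^{(S)}$ and let $\alpha_t$ be the contact factor of the susceptible agents. With $m=\alpha\ell$, the population follows
\begin{equation}\label{eq:sir}
\dot S=-\nu,\qquad \dot I=\nu-\gamma I,\qquad \nu=\beta mSI .
\end{equation}
A \emph{trajectory} is a solution of \eqref{eq:sir} for a measurable $m$ with values in $[0,1]$. Every trajectory satisfies
\begin{equation}\label{eq:log}
\beta\int_s^tmS=\log(I_t/I_s)+\gamma(t-s).
\end{equation}
Put $h=\beta\ell I$, $e=k(\lambda-\alpha)^2S$ and $\chi_t=c_Ie^{-\gamma(T-t)}$. Define $u$ and $z$ by
\begin{equation}\label{eq:u}
S_tu_t=S_Ty_\infty+\int_t^T(\nu y-e+\chi S),\qquad z=u-y .
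\end{equation}

\begin{lemma}\label{lem:red}
Every contract can be replaced by a simple one without increasing $J$, and without changing $\alpha$, the trajectory, or the jump in an agent's cost-to-go upon infection. This jump equals $z$. Moreover, $(\lambda,\ell,y,\alpha)$ defines a simple contract if and only if
\begin{equation}\label{eq:ic}
\alpha=\Big[\lambda-\frac{hz}{2k}\Big]_0^1\ \text{ a.e.},\qquad
\E[Y]\ge-\kappa+\int_0^T(e+c_II),
\end{equation}
where $[\,\cdot\,]_0^1$ is the projection on $[0,1]$.
\end{lemma}

\subsection{Analysis of the game with risk-averse agents}

\begin{definition}
A contract has at most $n$ phases if $[0,T]$ is a union of $n$ intervals on each of which, up to a null set, either $\alpha$ takes values in an interval of length $1/2$, or $z$ is monotone. We denote by $V_n$ the infimum of $J$ over such contracts.
\end{definition}

For example, a contract whose contact factor has total variation $v$ has at most $2v+1$ phases.

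\begin{hypothesis}[The fixed parameters]\label{hyp:main}\leavevmode
\begin{itemize}
\item[(i)] $\Phi$ is $C^2$ and strictly convex, and $kT-\kappa<\bar u$.
\item[(ii)] $c_T=0$, $0\le c_I<k$ and $\gamma T\ge2$.
\item[(iii)] $k(1+\gamma T)^2\,\Phi'(kT-\kappa)<2\ci$ and $2\ci I_0\le k\gamma T\,\Phi'(-\kappa)$.
\end{itemize}
\end{hypothesis}

For any strictly convex $\Phi$ of class $C^2$, these conditions can be met by choosing $\kappa$, then $\ci$ large, then $I_0$ small. They allow arbitrarily slight risk aversion. For instance, take $T=30$, $\gamma=I_0=0.1$, $c_\lambda=10$, $c_I=0.5$ and $\kappa=0$ as in \cite{ACDL}, but $\ci=50$. Then (iii) reads $\Phi'(150)<5/4$ and $\Phi'(0)\ge2/3$.

\begin{theorem}\label{thm:main}
Fix all parameters except $\beta,b_S,b_I$, and assume Hypothesis~\ref{hyp:main}. There are constants $K,\beta_0$ and an interval $W\subset(0,T)$ such that the following hold whenever $\min(\beta,b_S,b_I)\ge\beta_0$.
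\begin{itemize}
\item[(i)] No contract attains $V$.
\item[(ii)] $V_n-V\ge1/(Kn^2)$ for every $n\ge1$.
\item[(iii)] Every contract with $J\le V+\delta$ and $\delta\le1/K$ satisfies
\[
\int_W\nu\ge\frac1K,\qquad \int_W\nu\,\one_{\{\alpha<1\}}\le K\delta,\qquad \int_W\alpha\ell\le\frac K\beta .
\]
\end{itemize}
Furthermore, for every $n\ge1$, $\limsup(V_{2n}-V)\le K/n^2$ as $\min(\beta,b_S,b_I)\to\infty$.
\end{theorem}

By (iii), contacts during $W$ are strongly reduced on average, yet almost all infections occur at times when susceptible agents do not distance at all. The last assertion shows that a bound uniform in $(\beta,b_S,b_I)$ cannot have a better exponent than (ii).

\section{A lower bound for the numerical approach}\label{sec:num}

The scheme of \cite[Sec.~3]{ACDL} represents the guidelines, the initial value $Y_0$ and the sensitivity vector $Z$ of the agent's cost-to-go by neural networks. The jump $z$ is the difference of two coordinates of the network for $Z$, evaluated at time $t$ and state $S$. The bound on phases therefore limits the accuracy of a given architecture, regardless of training and of sampling error.

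\begin{corollary}\label{cor:nn}
Consider the setting of Theorem~\ref{thm:main}, \ref{thm:kink} or~\ref{thm:cara}, with the constant $K$ of that theorem. If $Z$ is a fully connected ReLU network with $L$ hidden layers of width at most $d$, then every resulting contract satisfies
\[
J-V\ge\frac1{K(d+1)^{2L}},
\]
whatever the guidelines and $Y_0$.
\end{corollary}

\section{An explicitly solvable Stackelberg game}\label{sec:ex}

The phenomenon also occurs at ordinary transmission rates. In this section the guidelines are frozen at $1$, as in the ``no lockdown'' test of \cite{ACDL}, and the regulator chooses only $\xi$. Set
\[
q=\frac{I_0}{1+\gamma T},\qquad I^*_t=q\big(1+\gamma(T-t)\big),\qquad S^*_t=1-I^*_t-\gamma\int_0^tI^*,\qquad
\omega_t=\frac{1-q/I^*_t}{\Ro S^*_t}.
\]

\begin{hypothesis}[The solvable game]\label{hyp:ex}
The guidelines equal $1$, $f_0=0$, $c_I=0$ and $\Ro S^*_T\ge1$. The terminal weight is $c_T=2\ci/\beta$ and the reservation value is $\kappa=k\int_0^T(1-\omega)S^*$.
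\end{hypothesis}

For any $\Ro>1$ and $T$, the condition $\Ro S^*_T\ge1$ holds when $I_0$ is small. It implies that $(S^*,I^*)$ is the trajectory with contact factor $\omega$, and that $0<\omega<1$ on $[0,T)$.

\begin{theorem}\label{thm:kink}
Assume Hypothesis~\ref{hyp:ex}. Let $U(\xi)=\xi^+-r\xi^-$ with $r>1$, and suppose that $\mu:=2q\ci/k$ satisfies $2/r<\mu<2/(2+\Ro)$. Then
\[
V=\ci\int_0^T(I^*)^2+c_Tq,
\]
no contract attains $V$, and there is a constant $K$ such that
\[
\frac1{Kn^2}\le V_n-V\le\frac K{n^2}\qquad\text{for all }n\ge1 .
\]
The upper bound is achieved by uniformly bounded payments, each inducing a unique equilibrium.
\end{theorem}

The contracts in the upper bound consist of a calendar of curfews and a fine for being infected during a curfew. In equilibrium nobody pays the fine.

As an illustration, take the values $T=30$, $\beta=0.25$, $\gamma=I_0=0.1$ and $c_\lambda=10$ of \cite{ACDL}, with $r=5$ and $\ci=42$. Then $S^*_T=0.7875$, $\mu=0.42$, $\kappa\approx91.5$ and $V=0.33125\,\ci$. Along a minimizing sequence, prevalence tends to a straight line from $10\%$ to $2.5\%$, and the fraction of open time goes from $1/3$ to $0$.

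The kink is not essential for the lower bounds.

\begin{theorem}\label{thm:cara}
Assume Hypothesis~\ref{hyp:ex}, with any $\ci>0$, and let $U(\xi)=(1-e^{-a\xi})/a$. For every sufficiently large $a$, no contract attains $V$, and there is $K=K(a)$ such that $V_n-V\ge1/(Kn^2)$ for all $n\ge1$.
\end{theorem}

\section{Conclusions}

Risk neutrality is essential to the solution of the SIR contracting problem in \cite{ACDL}. For each utility covered by Hypothesis~\ref{hyp:main}, there are parameters with no optimal contract, and reaching accuracy $\delta$ then requires at least a constant times $\delta^{-1/2}$ phases. This suggests including the fraction of open time among the regulator's controls, or charging for each change of regime.

Several questions remain. Our proofs use permanent immunity and the fact that a zero contact factor removes all risk of infection. At fixed parameters, we have a matching upper bound only for piecewise linear utility. Finally, we do not characterize the parameters for which an optimum exists, and we make no claim for the small guideline weights used in the experiments of \cite{ACDL}.

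\appendix

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:red}}

After infection, actions affect neither the transitions nor the payment. Infected agents therefore play $\ell=\min(\lambda^{(I)},1)$ and recovered agents play $\min(\lambda^{(R)},1)$. Let $y_t$ be the conditional expectation, given $\tau=t$, of $U(\xi)$ minus the deviation penalties paid after $\tau$. It does not depend on the actions before $\tau$, and it is square integrable in $t$.

Replace $(\lambda^{(I)},\lambda^{(R)},\xi)$ by $(\ell,\bar\lambda^{(R)},\Phi(y_\tau))$. The problem of a susceptible agent and the expected cost of every agent are unchanged. The term $f_0$ does not increase, and neither does $\E[\xi]$, by Jensen's inequality.

Before infection a predictable strategy is a deterministic function $a(\cdot)$. Let $C_t=\int_t^T\chi$ be the expected cost of sickness after an infection at time $t$. Let $u$ be the unique solution of the Lipschitz equation
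\begin{equation}\label{eq:hjb}
\dot u=\min_{a\in[0,1]}\big\{k(\lambda-a)^2+ah(u-y)\big\}-\chi,\qquad u_T=y_\infty .
\end{equation}
If $\pi$ is the survival probability under $a(\cdot)$, then
\[
\frac d{dt}\big(\pi(u-C)\big)\le\pi\big[k(\lambda-a)^2+ah(C-y)\big],
\]
with equality exactly when $a$ is the minimizer in \eqref{eq:hjb}. Hence the cost-to-go of a susceptible agent is $C-u$, and the unique best response is that minimizer. At infection the cost-to-go jumps to $C-y$, an increase of $u-y$.

When $\alpha$ is the minimizer, \eqref{eq:hjb} is equivalent to \eqref{eq:u}. This gives the first condition in \eqref{eq:ic}, in both directions. The second is the participation constraint. \qed

\subsection{Auxiliary lemmas}

From now on all contracts are simple. We call a time \emph{open} if $\alpha=1$ and \emph{closed} if $\alpha=0$.

\begin{lemma}[Pulsing]\label{lem:pulse}
Consider a trajectory on a compact interval $W$ with $m=\omega\hat\ell$, where $\omega,\hat\ell$ take values in $[0,1]$ and $\inf\hat\ell>0$. Regard $\omega,\hat\ell$ as functions of $R$, and cut the range of $R$ into $n$ equal cells. For large $n$ there is a set $O$, meeting each cell in an interval, with the following properties. The trajectory $(S^n,I^n)$ driven by $\hat\ell\one_O$, as a function of its own $R$, reaches the ends of the cells at the same times and in the same states as $(S,I)$. It is within $O(1/n)$ of $(S,I)$. For continuous $\pi_0,\pi_1$, uniformly over subintervals of $W$,
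\[
\int\big[\pi_0(S^n)\one_{O^c}+\pi_1(\hat\ell)\one_O\big]dt\longrightarrow\int\big[(1-\omega)\pi_0(S)+\omega\pi_1(\hat\ell)\big]dt .
\]
\end{lemma}

\begin{proof}
With the classical change of clock from $t$ to $R$,
\[
\frac{d\log S}{dR}=-\Ro m,\qquad \frac{dt}{dR}=\frac1{\gamma(1-R-S)} .
\]
In each cell, the intervals $O$ with $\int_O\hat\ell\,dR=\int_{\rm cell}m\,dR$ form a continuous one-parameter family. Each gives the correct $S$ at the end of the cell and $S^n=S+O(1/n)$ inside. The leftmost gives $S^n\le S$ and the rightmost gives $S^n\ge S$. Some member of the family therefore gives the correct crossing time. Finally, $\hat\ell(\one_O-\omega)$ has integral zero on every cell, so $\one_O\to\omega$ weakly-$*$ in $L^\infty(dR)$. This yields the limit.
\end{proof}

\begin{lemma}[Replacement]\label{lem:rep}
Take a contract and an interval $W\subset(0,T)$ with $\int_W\nu>0$. On $W$, replace the trajectory by one that has the same endpoint states and only open and closed times. Take $\lambda=1$ at open times, and $\lambda\le1$, $\ell=\bar\ell$ at closed times. At open times set $y=\tilde y$, the constant that leaves $\int_W(\nu y-e)$ unchanged. Compute $u$ from \eqref{eq:u}, and set $y=u-2k/h$ at closed times. If $u\le\tilde y<\bar u$ on $W$, the result is a contract.
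\end{lemma}

\begin{proof}
The values of $y$ at closed times do not enter $u$, because $\nu=0$ there. Since $\dot R=\gamma I$ and $\frac d{dt}(e^{\gamma t}(S+I))=\gamma e^{\gamma t}S$, the integrals $\int_WI$ and $\int_W\chi S$ depend only on the endpoint states. Thus the participation constraint is unchanged, and so is $u$ outside $W$. On $W$ we have $z\le0$ at open times and $hz=2k$ at closed times, which gives \eqref{eq:ic}.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $\mathcal G$ be a union of at most $n$ disjoint intervals, and let $j\in C^1$ satisfy $\dot j+\gamma I\ge\sigma>0$ on $\mathcal G$. Then
\[
\|I-j\|_{L^2(\mathcal G)}+|\mathcal G|^{1/2}\int_{\mathcal G}\nu\ \ge\ \frac{\sigma|\mathcal G|^{3/2}}{\sqrt{12}\,n}.
\]
\end{lemma}

\begin{proof}
On one of the intervals, say $[s,s+l]$, the function $j_t-I_t+\int_s^t\nu$ has derivative at least $\sigma$. Its square therefore has integral at least $\sigma^2l^3/12$. Sum over the intervals, use the convexity of $l^3$, and apply the triangle inequality.
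\end{proof}

The next lemma is a standard device of energy methods for free boundaries \cite{ADS}.

\begin{lemma}\label{lem:ode}
Let $X\ge0$ be nondecreasing and $C^1$ on $[s_0/2,s_0]$, with $X\le\delta+K(X')^{3/2}$ and $\delta\ge0$. If $X(s_0)<s_0^3/(864K^2)$, then $X(s_0/2)\le2\delta$.
\end{lemma}

\begin{proof}
Otherwise $0<X\le2K(X')^{3/2}$ throughout, so $(X^{1/3})'\ge\frac13(2K)^{-2/3}$. Integration contradicts the bound on $X(s_0)$.
\end{proof}

We also need corrections that match boundary values on $W_s=[t_0-s,t_0+s]$. Fix a Lipschitz function $\zeta$ on $[0,\infty)$ that vanishes beyond $1$, with $\zeta(0)=1$ and $\int\zeta=\int x\zeta(x)dx=0$. Given $\sigma>0$ and numbers $d_\pm$ that are small compared with $s$, put $\Lambda=2\,\mathrm{Lip}(\zeta)/\sigma$ and
\[
\varrho(t)=\sum_\pm d_\pm\,\zeta\Big(\frac{|t-(t_0\pm s)|}{\Lambda|d_\pm|}\Big),\qquad t\in W_s,
\]
omitting any term with $d_\pm=0$. The two terms have disjoint supports. The function $\varrho$ is orthogonal to affine functions, and, with $K$ depending only on $\sigma$,
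\begin{equation}\label{eq:ramp}
\varrho(t_0\pm s)=d_\pm,\qquad|\dot\varrho|\le\sigma/2,\qquad\|\varrho\|^2\le K(d_-^2+d_+^2)^{3/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The letter $K$ denotes constants that depend only on the fixed parameters. We consider contracts with $J\le V+\delta$, where $\delta\ge0$. A term $o(1)$ tends to zero, uniformly over these contracts, as $\min(\beta,b_S,b_I)\to\infty$ and $\delta\to0$. We write
\[
B_{\bar y}(y)=\Phi(y)-\Phi(\bar y)-\Phi'(\bar y)(y-\bar y)\ge0 .
\]
Steps 1--3 locate nearly optimal contracts up to $o(1)$. Steps 4--6 improve them locally and give estimates whose only error term is $\delta$.

\medskip\noindent\emph{Step 1: the limiting epidemic curve.}
Let $\varphi(t)=1+\gamma(T-t)-c_I/k$. Since $S_t=1-I_t-\gamma\int_0^tI$,
\[
\mathcal Y(I):=-\kappa+\int_0^T(kS+c_II)=kT-\kappa-k\int_0^T\varphi I .
\]
Consider
\[
\int_0^xe^{-s}\big[(1+x-c_I/k)(e^{-s}-1)+s\big]ds=1-(1+x)e^{-x}-\tfrac12(1+x-c_I/k)(1-e^{-x})^2 .
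\]
This is nonnegative at $x=c_I/k$ and at most $-e^{-2}-e^{-4}$ at $x=2$. Take a zero $x\in[c_I/k,2)$ and put $t^*=T-x/\gamma>0$. Define
\[
\psi(t)=\begin{cases}\varphi(t),&t\le t^*,\\ \varphi(t^*)e^{-\gamma(t-t^*)},&t>t^*,\end{cases}
\qquad G(t)=\int_t^Te^{-\gamma(s-t)}(\psi-\varphi)(s)\,ds .
\]
By the choice of $x$, $G=0$ on $[0,t^*]$. On $[t^*,T]$ the function $\psi-\varphi$ is convex and starts at zero, so it can change sign only from negative to positive. Hence $G\ge0$.

For $0\le q\le(1+\gamma T)^{-2}$, the curve $I=q\psi$ has $S\ge1-q(1+\gamma T)^2\ge0$, so $\mathcal Y(q\psi)\in[-\kappa,kT-\kappa]$. By Hypothesis~\ref{hyp:main}(iii) and continuity, there is $0<q<(1+\gamma T)^{-2}$ with
\[
2\ci q=k\mu^*,\qquad\text{where } I^*=q\psi,\quad y^*=\mathcal Y(I^*),\quad \mu^*=\Phi'(y^*).
\]
The corresponding $S^*$ is positive, and $I^*_0>q\gamma T\ge I_0$. Also,
\[
\nu^*:=\dot I^*+\gamma I^*=q\gamma\big(\gamma(T-t)-c_I/k\big)>0\quad\text{on }[0,t^*),
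\]
and $\nu^*=0$ after $t^*$. Put $V^*=\ci\|I^*\|^2+\Phi(y^*)$.

Every trajectory satisfies $I_t=I_0e^{-\gamma t}+\int_0^te^{-\gamma(t-s)}\nu_sds$, so $\int(\psi-\varphi)I=\int G\nu$. Moreover $\int(\psi-\varphi)I^*=I^*_{t^*}G(t^*)=0$. Completing the square gives
\begin{equation}\label{eq:square}
\ci\|I\|^2+\Phi(y^*)+\mu^*(\mathcal Y(I)-y^*)=V^*+\ci\|I-I^*\|^2+k\mu^*\int_0^TG\nu .
\end{equation}

\medskip\noindent\emph{Step 2: contracts with $n$ openings.}
Fix $n$ and take $\lambda=1$, $\ell=\bar\ell$. Open at each time $it^*/n$, $0\le i<n$, and close as soon as $I$ reaches $I^*$. Since $\nu^*\ge0$, we have $I\le I^*$ and $S\ge S^*$ throughout. Each opening therefore lasts $O(1/\beta)$. At closed times $I^*-I\le K/n$, and $\int G\nu=0$ for large $\beta$.

At open times and for $\tau\in\{0,\infty\}$, set
\[
y=\tilde y:=-\kappa+\int_0^T(e+c_II)=\mathcal Y(I)+o(1).
\]
This number lies in $[-\kappa,kT-\kappa]$. At closed times set $y=u-2k/h$. By \eqref{eq:u},
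\[
S_t(u_t-\tilde y)=-\int_t^TS\big(k(1-\alpha)-\chi\big).
\]
For large $\beta$ this is nonpositive for all $t$. Indeed $\chi\le c_I<k$, the openings have total length $o(1)$, and all of them end before $T-t^*/(2n)$. So \eqref{eq:ic} holds, and we have a contract with $2n$ phases and cost $\ci\|I\|^2+\Phi(\tilde y)$. Taylor's formula and \eqref{eq:square} give
\begin{equation}\label{eq:up}
\limsup V_{2n}\le V^*+K/n^2,\qquad\text{and hence}\qquad\limsup V\le V^* .
\end{equation}

\medskip\noindent\emph{Step 3: concentration.}
Let $J\le V+\delta$. Since $\E[\xi]\ge\Phi(-\kappa)$, we have $\int f_0\le K$, so $\|\lambda-1\|+\|\ell-\bar\ell\|=o(1)$. By \eqref{eq:log}, $\int mS\le K/\beta$. Thus $\int\alpha S=o(1)$ and $\int|e-kS|=o(1)$. Participation gives $\E[Y]\ge\mathcal Y(I)-o(1)$, and \eqref{eq:square} yields
\[
J\ge V^*+\ci\|I-I^*\|^2+\E[B_{y^*}(Y)]-o(1).
\]
With \eqref{eq:up}, this shows $V\to V^*$ and proves the last assertion of the theorem. It also shows $\|I-I^*\|=o(1)$ and, by strict convexity, $\E|Y-y^*|=o(1)$.

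Let $W=[t^*/3,2t^*/3]$. Since $e^{\gamma t}I_t$ is monotone and $I^*$ is continuous, $(S,I)=(S^*,I^*)+o(1)$ uniformly on $W$. In particular $M:=\int_W\nu\ge1/K$ and $\int_Wm\le K/\beta$. By \eqref{eq:u},
\[
S_t(u_t-y^*)=\E[(Y-y^*)\one_{\tau>t}]-\int_t^T(e-\chi S)\le-(k-c_I)\int_t^TS^*+o(1).
\]
There is therefore a constant $D>0$, with $y^*+D<\bar u$, such that
\begin{equation}\label{eq:gap}
u\le y^*-4D+o(1)\quad\text{on }W .
\end{equation}

\medskip\noindent\emph{Step 4: a pointwise inequality.}
Let $|\bar y-y^*|\le D$, $\mu=\Phi'(\bar y)$ and $B=B_{\bar y}$. Define the following functions of $S$:
\[
\lambda^\circ=\frac{b_S}{b_S+2\mu kS},\qquad g=\mu kS\lambda^\circ,\qquad
\ell^\circ=\sqrt{\bar\ell^2-2g/b_I},\qquad P=\frac{2g}{\bar\ell+\ell^\circ}.
\]
Each of their derivatives is uniformly bounded, and $\lambda^\circ=1+o(1)$, $\ell^\circ=\bar\ell+o(1)$. Since $P=b_I(\bar\ell-\ell^\circ)$,
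\begin{equation}\label{eq:tangent}
\tfrac{b_I}2(\ell-\bar\ell)^2=g-P\ell+\tfrac{b_I}2(\ell-\ell^\circ)^2 .
\end{equation}
Put $\mathcal L(S,m)=g-Pm+\frac{b_I}2(m-\ell^\circ)_+^2$ and $\Gamma=\{t\in W:\alpha_t<1\text{ or }z_t>-D\}$. We claim that, a.e.\ on $W$,
\begin{equation}\label{eq:point}
f_0+\mu e+\nu B(y)\ge\mathcal L(S,m)+\nu\one_\Gamma/K .
\end{equation}

Minimizing over $\lambda$ gives $f_0+\mu e\ge\Xi:=g(1-\alpha)^2+\frac{b_I}2(\ell-\bar\ell)^2$. We record three bounds.
\begin{itemize}
\item[(a)] If $\alpha=1$, then $\Xi\ge\mathcal L$ by \eqref{eq:tangent}.
\item[(b)] If $\ell<\bar\ell/2$, then $\Xi\ge b_I\bar\ell^2/8\ge g+1\ge\mathcal L+1$.
\item[(c)] If $\ell\ge\bar\ell/2$, then $\Xi\ge\mathcal L-Km$. Indeed $g(1-\alpha)^2\ge g-4gm/\bar\ell$. When $m>\ell^\circ$, we also use $\ell\ge m$ and \eqref{eq:tangent} to get $\frac{b_I}2(m-\ell^\circ)^2\le\frac{b_I}2(\ell-\bar\ell)^2+P$, where $P\le Km$.
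\end{itemize}
Suppose first that $z>-D$. Then $y\le y^*-2D$ by \eqref{eq:gap}, so $B(y)\ge B_{y^*-D}(y^*-2D)>0$. Since $\nu\ge\beta m/K$, half of $\nu B(y)$ absorbs the term $Km$ for large $\beta$. Thus (b) and (c) give \eqref{eq:point}. If $z\le-D$ and $\alpha=1$, use (a). In the remaining case, \eqref{eq:ic} shows that
\begin{equation}\label{eq:small}
z\le-D\text{ and }\alpha<1\quad\Longrightarrow\quad h<2k/D\quad\Longrightarrow\quad\ell<\bar\ell/2 .
\end{equation}
Then $\nu\le h\le K$, and (b) gives \eqref{eq:point}.

\medskip\noindent\emph{Step 5: comparison with pulsed contracts.}
Call $(\tilde S,\tilde I)$ a \emph{competitor} if it is a trajectory on $W$, with some factor $\tilde m$, that has the same endpoint states as $(S,I)$ and equals $(S^*,I^*)+o(1)$. Apply Lemma~\ref{lem:pulse} to it with $\hat\ell=\max(\tilde m,\ell^\circ)$ and $\omega=\tilde m/\hat\ell$. Use $(\lambda,\ell)=(1,\hat\ell)$ at open times and $(\lambda^\circ,\bar\ell)$ at closed times. As the pulses become fine,
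\[
\int_We\to\mathcal E(\tilde I):=\int_Wk(\lambda^\circ)^2\tilde S\,(1-\tilde m/\ell^\circ)_+,\qquad
\int_W(f_0+\mu e)\to\int_W\mathcal L(\tilde S,\tilde m).
\]
The second limit uses \eqref{eq:tangent} and the fact that $f_0+\mu e=g$ at closed times. The constant of Lemma~\ref{lem:rep} tends to
\[
\tilde y=\frac1M\Big(\int_W(\nu y-e)+\mathcal E(\tilde I)\Big),
\]
where the integral refers to the original contract.

By \eqref{eq:log}, $\int_W\tilde m=o(1)$. The new $e$, like the old one, therefore equals $kS^*+o(1)$ in $L^1(W)$. Hence $\tilde y=y^*+o(1)$, the new $u$ still satisfies \eqref{eq:gap}, and Lemma~\ref{lem:rep} applies. The expected payment changes by
\[
M\Phi(\tilde y)-\int_W\nu\Phi(y)=\mu\Big(\mathcal E(\tilde I)-\int_We\Big)+MB(\tilde y)-\int_W\nu B(y).
\]
Put $\mathcal A(I)=\int_W(\ci I^2+\mathcal L(S,m))$. Each pulsed contract costs at least $V$, so \eqref{eq:point} gives
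\[
\mathcal A(I)-\mathcal A(\tilde I)+\frac1K\int_\Gamma\nu\le\delta+MB(\tilde y).
\]
For $\tilde I=I$, the map $\bar y\mapsto\tilde y$ is continuous from $[y^*-D,y^*+D]$ into itself. From now on let $\bar y$ be a fixed point, so that $\mu=\mu^*+o(1)$. Taking $\tilde I=I$ gives
\begin{equation}\label{eq:bad}
\int_\Gamma\nu\le K\delta,
\end{equation}
which completes the proof of (iii). For any competitor we have $\tilde y-\bar y=(\mathcal E(\tilde I)-\mathcal E(I))/M$, and therefore
\begin{equation}\label{eq:comp}
\mathcal A(I)-\mathcal A(\tilde I)\le\delta+K\big(\mathcal E(\tilde I)-\mathcal E(I)\big)^2 .
\end{equation}

\medskip\noindent\emph{Step 6: the epidemic curve is within $K\sqrt\delta$ of a $C^1$ curve.}
Let $t_0=t^*/2$ and $\sigma=\min_W\nu^*>0$. Fix a closed rectangle in $\{I>0,\ I+R<1\}$ centered at $(I^*,R^*)(t_0)$. Take $s_0\le t^*/6$ so small that $(I^*,R^*)$ stays in its interior on $W_{s_0}$, and let $s\in[s_0/2,s_0]$. The constants $K$ in this step do not depend on $s_0$.

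For a smooth function $\pi(S)$, let $\Pi(I,R)$ be a primitive in $I$ of $\pi(S)/(SI)$, where $S=1-I-R$, vanishing on one side of the rectangle. Along any trajectory,
\[
\beta\,\pi(S)\,m=\frac d{dt}\Pi(I,R)+\gamma I(\Pi_I-\Pi_R).
\]
We use this with $\pi=P$ and $\pi=k(\lambda^\circ)^2S/\ell^\circ$ to eliminate the terms linear in $m$ from $\mathcal A$ and $\mathcal E$. Suppose a competitor agrees with $(S,I)$ outside $W_s$ and has $\tilde m\le\ell^\circ$ on $W_s$. Then
\begin{align*}
\mathcal A(I)-\mathcal A(\tilde I)&=\int_{W_s}\big[F(I,R)-F(\tilde I,\tilde R)\big]+\frac{b_I}2\int_{W_s}(m-\ell^\circ)_+^2,\\
|\mathcal E(\tilde I)-\mathcal E(I)|&\le K\int_{W_s}\big[|\tilde I-I|+(m-\ell^\circ)_+\big],
\end{align*}
where $F=\ci I^2+\mu^*k(1-I-R)+o(1)$ in $C^2$. Insert these in \eqref{eq:comp} and use the Cauchy--Schwarz inequality. For large $b_I$ the terms containing $m$ can be dropped, leaving
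\[
\int_{W_s}\big[F(I,R)-F(\tilde I,\tilde R)\big]\le\delta+Ks\|\tilde I-I\|^2 .
\]
We have $|\tilde R-R|\le K\sqrt s\,\|\tilde I-I\|$. Replacing $F(\tilde I,\tilde R)$ by $F(\tilde I,R)+F_R(I,R)(\tilde R-R)$ thus changes the integral by at most $Ks\|\tilde I-I\|^2$. Integrating the last term by parts, we obtain
\begin{equation}\label{eq:F}
\int_{W_s}\big[\mathcal F_t(I_t)-\mathcal F_t(\tilde I_t)\big]dt\le\delta+Ks\|\tilde I-I\|^2,\qquad
\mathcal F_t(i):=F(i,R_t)-\gamma i\int_{t_0}^tF_R(I,R).
\end{equation}

On $W$ we have $2\ci\dot I^*=-\gamma k\mu^*$. Hence, for a constant $\vartheta^*$,
\[
\mathcal F_t'(i)=2\ci(i-I^*_t)+\vartheta^*+o(1)\quad\text{in $C^1$ as a function of }(t,i).
\]
For $\vartheta$ near $\vartheta^*$, let $j_t$ solve $\mathcal F_t'(j_t)=\vartheta$. Choose $\vartheta=\vartheta(s)$ so that $\int_{W_s}(I-j)=0$. By the implicit function theorem $\vartheta$ is $C^1$ in $s$. Moreover $\vartheta=\vartheta^*+o(1)$, so $j=I^*+o(1)$ in $C^1$. Define
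\[
X(s)=\int_{W_s}\big[\mathcal F_t(I)-\mathcal F_t(j)-\vartheta(I-j)\big]dt,\qquad d_\pm=(I-j)(t_0\pm s).
\]
The integrand equals $(\ci+o(1))(I-j)^2$. Its derivative in $\vartheta$ is $j-I$, which has integral zero. Therefore $X'(s)=(\ci+o(1))(d_-^2+d_+^2)$.

Take $\tilde I=j+\varrho$ on $W_s$, with $\varrho$ as in \eqref{eq:ramp}, and $\tilde I=I$ elsewhere. Then $\tilde I$ has the same endpoint values and the same integral over $W_s$ as $I$. On $W_s$ we have $0\le\dot{\tilde I}+\gamma\tilde I\le K$, so $0\le\tilde m\le K/\beta$. Thus \eqref{eq:F} applies. Its left side is at least $X-K\|\varrho\|^2$, and $\|\tilde I-I\|^2\le KX+2\|\varrho\|^2$. It follows that
\[
X\le\delta+Ks_0X+K(X')^{3/2}.
\]
Now fix $s_0$ with $Ks_0\le1/2$. Since $X(s_0)=o(1)$, Lemma~\ref{lem:ode} applies. On $W'=W_{s_0/2}$ we obtain a function $j\in C^1$ with
\begin{equation}\label{eq:rigid}
\|I-j\|^2_{L^2(W')}\le K\delta,\qquad\dot j+\gamma I\ge\sigma/2 .
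\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
If $\delta=0$, then $I=j$ on $W'$, so $\nu>0$ a.e.\ there. By \eqref{eq:bad}, $\alpha=1$ a.e.\ on $W'$. This contradicts $\int\alpha S=o(1)$ and proves (i).

Suppose now that the contract has at most $n$ phases, and intersect them with $W'$. In a phase where $z$ is monotone, select the interval $\{z>-D\}$. In any other phase, either $\alpha<1$ a.e., and we select the whole phase, or $\alpha\ge1/2$ a.e., and we select nothing. Let $\mathcal G$ be the union of the selected intervals. Up to null sets, $\mathcal G\subset\Gamma$ and, by \eqref{eq:small},
\[
W'\setminus\mathcal G\subset\{\alpha\ge1/2\}\cup\{\ell<\bar\ell/2\}.
\]
By Step 3 this gives $|W'\setminus\mathcal G|=o(1)$. Lemma~\ref{lem:count}, \eqref{eq:bad} and \eqref{eq:rigid} yield $\sqrt\delta+\delta\ge1/(Kn)$. This holds for all $\delta$ below a fixed threshold, and (ii) follows after enlarging $K$. \qed

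\section{Proofs for Sections~\ref{sec:num} and~\ref{sec:ex}}

\subsection{Proof of Corollary~\ref{cor:nn}}

We count affine pieces, as in \cite{Telgarsky}. Fix the state input. On an interval of times where one layer is affine, each unit of the next layer adds at most one breakpoint. The output is thus affine on each of at most $(d+1)^L$ intervals. So is $z$, and the contract has at most $(d+1)^L$ phases. \qed

\subsection{Proofs of Theorems~\ref{thm:kink} and~\ref{thm:cara}}

Here $\lambda=\ell=\bar\ell=1$ and $\chi=0$. Put $\mu=2q\ci/k$, $V^*=\ci\|I^*\|^2+c_Tq$, $\varphi=I^*/q$ and $h_0=\beta I_0e^{-\gamma T}$. Every trajectory has $h_0\le h\le\beta$. By \eqref{eq:log},
\[
\mathcal E(I):=k\int_0^T(1-\alpha)S=k\Big[T-\int_0^T\varphi I-\frac{\log(I_T/I_0)+\gamma T}\beta\Big].
\]
Since $\kappa=\mathcal E(I^*)$, completing the square gives
\begin{equation}\label{eq:sq2}
\ci\|I\|^2+c_TI_T+\mu(\mathcal E(I)-\kappa)=V^*+\ci\|I-I^*\|^2+c_T\Big(I_T-q-q\log\frac{I_T}q\Big).
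\end{equation}
The last term is nonnegative.

\medskip\noindent\emph{Step 1: upper bound, for both utilities.}
Apply Lemma~\ref{lem:pulse} to $(S^*,I^*)$ on $[0,T]$ with $\hat\ell=1$. The difference $I^n-I^*$ is $O(1/n)$. It has time integral zero over each cell, because $R$ is matched at the ends. Hence
\[
\tilde y:=\mathcal E(I^n)-\kappa=-k\int_0^T\varphi(I^n-I^*)=O(n^{-2}).
\]
Set $y=\tilde y-kT-2k/h_0$ for infections contracted at closed times, and $y=\tilde y$ in all other cases.

Whatever trajectory the population follows, a susceptible agent has value $u\in[\tilde y-kT,\tilde y]$, since total isolation is available. So $z\le0$ at open times and $hz\ge2k$ at closed times. The prescribed behavior is therefore the unique equilibrium. Participation holds with equality. The contract has at most $2n+1$ phases, and by \eqref{eq:sq2},
\[
J=V^*+\ci\|I^n-I^*\|^2-\mu\tilde y+\Phi(\tilde y)=V^*+O(n^{-2}).
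\]
In particular $V\le V^*$. Small numbers of phases are covered by $\xi=0$, whose unique equilibrium is $\alpha\equiv1$.

\medskip\noindent\emph{Step 2: lower bound.}
For any contract, \eqref{eq:ic} gives $\nu z^+=2k\alpha(1-\alpha)S$. By \eqref{eq:u}, $u_t\le\E[Y^+]/S_t$. Also $\int\nu/S\le\beta\int I\le\Ro$. Consequently
\begin{equation}\label{eq:Delta}
\Delta:=k\int_0^T\alpha(1-\alpha)S=\frac12\int_0^T\nu z^+\le\frac{\Ro}2\E[Y^+]+\frac12\E[Y^-].
\end{equation}
Participation reads $\E[Y]+\Delta\ge\mathcal E(I)-\kappa$. Suppose that, for all $y<\bar u$,
\[
\Phi(y)\ge\phi_+y^+-\phi_-y^--\varepsilon,\qquad\text{with }\phi_+>\mu(1+\Ro/2),\quad0<\phi_-<\mu/2 .
\]
Then \eqref{eq:Delta} gives $\E[\xi]\ge\mu(\E[Y]+\Delta)+\E|Y|/K-\varepsilon$, and \eqref{eq:sq2} gives
\begin{equation}\label{eq:low}
J\ge V^*+\ci\|I-I^*\|^2+\E|Y|/K-\varepsilon,\qquad\Delta\le K\,\E|Y| .
\end{equation}
In Theorem~\ref{thm:kink} we may take $\phi_+=1$, $\phi_-=1/r$ and $\varepsilon=0$. Hence $V=V^*$, and Step 1 proves the upper bound on $V_n$. In Theorem~\ref{thm:cara}, $\Phi(y)=-a^{-1}\log(1-ay)$ for $y<1/a$. We may then take any fixed $\phi_\pm$ as above and $\varepsilon=K/a$.

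From now on let $J\le V+\delta$. A term $o(1)$ vanishes as $\delta\to0$ and, in the exponential case, $a\to\infty$. Constants $K$ do not depend on $a$. By \eqref{eq:low}, the quantities $\|I-I^*\|$, $\E|Y|$ and $\Delta$ are $o(1)$. Trajectories are uniformly Lipschitz, so $(S,I)=(S^*,I^*)+o(1)$ uniformly. By \eqref{eq:log}, uniformly over intervals,
\begin{equation}\label{eq:weak}
\int(1-\alpha)S=\int(1-\omega)S^*+o(1).
\end{equation}
Let $t_0=T/2$, $s_0=T/6$, $W=W_{s_0}$ and $W'=W_{s_0/2}$. We claim that there is an affine function $j=I^*+o(1)$ with
\begin{equation}\label{eq:both}
\|I-j\|^2_{L^2(W')}\le K\delta,\qquad\int_{W'}\alpha(1-\alpha)\le Ka\delta,
\end{equation}
where we read $a=1$ in the piecewise linear case. In that case \eqref{eq:both} follows from \eqref{eq:low}, with $j=I^*$.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:both} for exponential utility.}
By \eqref{eq:u} and \eqref{eq:weak}, there is a constant $D>0$ with $u\le-2D+o(1)$ on $W$. Also $M:=\int_W\nu\ge1/K$.

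Consider a trajectory $(\tilde S,\tilde I)=(S^*,I^*)+o(1)$ on $W$, with the same endpoint states as $(S,I)$, such that $\tilde I-I$ is orthogonal to affine functions. Then $\int_W\tilde S=\int_WS$, and \eqref{eq:log} shows that $\int_W(1-\alpha)S$ is the same for both trajectories. Pulse $(\tilde S,\tilde I)$ by Lemma~\ref{lem:pulse}. The new $\int_We$ tends to $k\int_W(1-\alpha)S$, which exceeds the old one by $\frac12\int_W\nu z^+$. So the constant of Lemma~\ref{lem:rep} tends to
\[
\bar y=\frac1M\int_W\nu\,(y+z^+/2)=o(1).
\]
We have $\bar y<1/a$, since $y+z^+/2\le\max(y,u)<1/a$. By \eqref{eq:weak} for the new trajectory, the new $u$ is still at most $-2D+o(1)$. Lemma~\ref{lem:rep} therefore applies. With $\bar\mu=\Phi'(\bar y)$, comparing costs gives
\begin{equation}\label{eq:cara}
\delta\ge\ci\int_W(I^2-\tilde I^2)+\int_W\nu\Big(B_{\bar y}(y)-\frac{\bar\mu}2z^+\Big).
\end{equation}

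On $(-\infty,-D]$ we have $\Phi'/\bar\mu\le(1-a\bar y)/(1+aD)=o(1)$. If $z>0$, then $y<u\le-D\le\bar y$, and so
\[
B_{\bar y}(y)\ge\int_y^u(\bar\mu-\Phi')\ge\tfrac34\bar\mu z .
\]
The last integrand in \eqref{eq:cara} is thus at least $\bar\mu\nu z^+/4$, and $\bar\mu\ge1/(1+a)$. Taking $\tilde I=I$ proves the second bound in \eqref{eq:both}.

For $s\in[s_0/2,s_0]$, let $j$ be the projection of $I$ on the affine functions in $L^2(W_s)$. Put $X(s)=\int_{W_s}(I-j)^2$ and $d_\pm=(I-j)(t_0\pm s)$. Then $j=I^*+o(1)$ in $C^1$ and $X'=d_-^2+d_+^2$. Take $\varrho$ as in \eqref{eq:ramp}, with
\[
\sigma=\min_W\big[\min(\omega,1-\omega)\,\beta S^*I^*\big]>0,
\]
and set $\tilde I=j+\varrho$ on $W_s$ and $\tilde I=I$ elsewhere. The choice of $\sigma$ ensures $0\le\dot{\tilde I}+\gamma\tilde I\le\beta\tilde S\tilde I$, so this is a trajectory of the kind just considered. By orthogonality, $\int_W(I^2-\tilde I^2)=X-\|\varrho\|^2$. Now \eqref{eq:cara} gives $X\le\delta/\ci+K(X')^{3/2}$. Since $X=o(1)$, Lemma~\ref{lem:ode} proves the first bound in \eqref{eq:both}.

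\medskip\noindent\emph{Step 4: conclusion, for both utilities.}
If $\delta=0$, then $I=j$ on $W'$, so $\alpha=\omega+o(1)\in(0,1)$ a.e.\ there. This contradicts the second bound in \eqref{eq:both}. Hence no contract is optimal.

Suppose the contract has at most $n$ phases, and let $\epsilon=\min(1/4,h_0/(2\beta))$. Each phase splits into an interval where $\alpha\le1-\epsilon$ and a remainder where $\alpha\ge\epsilon$, either of which may be empty. This is clear when $\alpha$ varies by at most $1/2$. When $z$ is monotone, take the interval $\{z>k/\beta\}$ and use \eqref{eq:ic}. Let $\mathcal G$ be the union of these intervals, intersected with $W'$. By \eqref{eq:both},
\[
\int_{\mathcal G}\nu+\int_{W'\setminus\mathcal G}(1-\alpha)\le Ka\delta .
\]
By \eqref{eq:weak}, $\int_{W'}(1-\alpha)\ge1/K$. So either $a\delta\ge1/K$ or $|\mathcal G|\ge1/K$. In the second case, since $\dot j+\gamma I\ge1/K$ on $W'$, Lemma~\ref{lem:count} gives $\sqrt\delta+a\delta\ge1/(Kn)$. In both cases $\delta\ge1/(Kan^2)$, which proves the lower bounds. \qed

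\end{document}
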